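# Exact Structured Sparsity in Deep Tucker Factorization: The Surviving Slices Count the Multilinear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many slices of the core survive when a deep Tucker factorization is trained by gradient flow. Hariz et al. (2024) derived a differential equation for the slice norms under balanced initialization and interpreted it as a bias towards structured sparsity. We prove an exact long-time form of this bias. From almost every initialization, balanced or not, the number of surviving slices in each mode of depth at least two equals the rank of the learned tensor in that mode. The surviving slices become orthogonal, as do their factor columns. At depth one, all slices survive. The results hold for one-bit completion with power-tailed losses and for the logistic loss with generic measurements, in both cases without regularization and once the labels are fitted. They also hold for the square loss with any positive weight decay. We further identify the induced regularizer and its large-depth limit.

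## 1 INTRODUCTION

An overparameterized model can represent the same predictor in many ways, and the training algorithm decides which representation is learned. Matrix and tensor factorizations are simple enough for this choice to be studied rigorously (Arora et al., 2019; Razin et al., 2021). This paper studies it for deep Tucker factorization.

Two lines of work are closest to ours. The first follows the components of a factorization. Hariz et al. (2024, Theorem 4.3) obtained a differential equation for the norm of each core slice. It suggests that large slices grow while small ones stall. Its coefficient depends on the unknown trajectory, however, so it does not show that any slice becomes negligible, or how many remain. Rigorous small-initialization results exist for other formats, including an initial rank-one phase for CP factorization (Razin et al., 2021), tubal factorization (Karnik et al., 2025), and diagonal tensors (Yarotsky et al., 2026). For homogeneous networks, Kumar and Haupt (2025) follow the sparsity pattern up to the first saddle after the origin.

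The second line concerns the late phase of training. With the logistic loss, homogeneous models converge in direction to first-order stationary points of a margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). This does not imply structured sparsity: as we shall see, such a point can use every slice of a mode to represent a tensor of rank one in that mode.

Our contributions are as follows:

- we determine the long-time behavior of every slice norm, without assuming balanced or small initialization;
- we prove that the number of surviving slices almost surely equals the multilinear rank, and that depth two is the exact threshold for this;
- we show that the limit is the minimum-norm factorization of its tensor and is essentially determined by that tensor;
- we bound the learned rank, and show that the induced regularizer, divided by the total depth, tends to Strassen's support functional.

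Our results concern the limit of long training time. They do not cover the unregularized square loss in the limit of vanishing initialization (see Section 5).

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\odot$ for the Kronecker product, and $\hat v=v/\|v\|$. The mode-$n$ unfolding of $\mathcal T\in\mathbb R^{d_1\times\cdots\times d_N}$ is $\mathcal T_{(n)}$. Its rows are the vectorized mode-$n$ *slices*, and its rank is the *$n$-rank* of $\mathcal T$. The tuple of $n$-ranks is the *multilinear rank*. The mode product is defined by $(\mathcal T\times_nB)_{(n)}=B\mathcal T_{(n)}$, and $\mathcal T\times\{B_n\}$ abbreviates $\mathcal T\times_1B_1\cdots\times_NB_N$.

We use three published results.

**Theorem 2.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *Let $q_1,\dots,q_m$ be homogeneous polynomials of degree $D$, and let $\ell(z)$ be $e^{-z}$ or $\log(1+e^{-z})$. Suppose that the gradient flow $\theta(t)$ of $\Phi=\sum_i\ell(q_i)$ reaches $\Phi<\ell(0)$. Then $\Phi(\theta(t))=\Theta(t^{-1}(\log t)^{2/D-2})$ and $\|\theta(t)\|=\Theta((\log t)^{1/D})$. Moreover, $\theta/\|\theta\|$ converges, and the angle between $\theta$ and $-\nabla\Phi(\theta)$ tends to zero.*

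**Theorem 2.2** (Łojasiewicz; see Absil et al., 2005). *Let $F$ be real analytic on an open set, and let $x(\tau)$ be a $C^1$ curve in a compact subset. Suppose that $(F\circ x)'\le-c\|\nabla F(x)\|\|x'\|$ for some $c>0$, and that $x'=0$ whenever $(F\circ x)'=0$. Then $x(\tau)$ converges as $\tau\to\infty$.*

**Theorem 2.3** (Araki–Lieb–Thirring; Araki, 1990). *For positive definite $K,S$ and $0<p\le1$, we have $\operatorname{tr}(K^{1/2}SK^{1/2})^p\ge\operatorname{tr}(K^pS^p)$.*

## 3 DEEP TUCKER FACTORIZATION

We use the model of Hariz et al. (2024):
$$\mathcal W(\theta)=\mathcal G\times\{V^{(n)}\},\qquad V^{(n)}=[v^n_1,\dots,v^n_{d_n}],\qquad v^n_r=A^{n,r}_1\cdots A^{n,r}_{k_n}\omega^n_r .$$
The parameter $\theta$ collects the core $\mathcal G\in\mathbb R^{d_1\times\cdots\times d_N}$, the matrices $A_j^{n,r}\in\mathbb R^{d_n\times d_n}$ and the vectors $\omega_r^n\in\mathbb R^{d_n}$. Mode $n$ has depth $L_n=k_n+1$, and we put $A^{n,r}_{L_n}=\omega_r^n$. The map $\mathcal W$ is homogeneous of degree $D=1+\sum_nL_n$.

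Let $g_r^n$ be the $r$-th mode-$n$ slice of $\mathcal G$, written as a column vector. The *balanced manifold* $\mathcal B$ consists of the parameters with $\|A_j^{n,r}\|=\|g_r^n\|>0$ for all $n,r,j$.

**Training.** Given measurement tensors $\mathcal X_1,\dots,\mathcal X_m$, set $q_i(\theta)=\langle\mathcal X_i,\mathcal W(\theta)\rangle$ and consider
$$\dot\theta=-\nabla\Phi(\theta)-\lambda\theta,\qquad \Phi(\theta)=\sum_{i=1}^m\ell_i(q_i(\theta)).\tag{1}$$
In *completion* of a tensor $\mathcal A$, the $\mathcal X_i$ are the indicator tensors of the observed entries and $\ell_i(z)=\ell(z-\mathcal A_i)$. In *one-bit completion*, each indicator is multiplied by the observed sign and $\ell_i=\ell$. We treat three regimes.

- **(P) Power tail.** Here $\lambda=0$ and $\ell_i=\ell$, where $\ell:\mathbb R\to(0,\infty)$ is a $C^2$ bijection with $\ell'<0$. As $z\to\infty$, we assume $\ell''(z)=ca(a+1)z^{-a-2}(1+O(z^{-b}))$ for some $a,b,c>0$. Examples are $\sqrt{1+z^2}-z$ and the negative log-likelihood of a sign observed under Cauchy or Student noise.
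- **(E) Exponential tail.** Here $\lambda=0$ and $\ell_i=\ell$ is the exponential or logistic loss.
- **(WD) Weight decay.** Here $\lambda>0$ is arbitrary, and the $\ell_i$ are real analytic and bounded below. This includes the square loss.

In each regime the objective is bounded below, so the flow exists for all $t\ge0$. In (WD), every trajectory is called *admissible*. In (P) and (E), a trajectory is admissible if it reaches $\Phi<\ell(0)$, the usual condition that the labels are fitted. A lazy-training argument (Chizat et al., 2019) shows that suitably scaled Gaussian initializations meet this condition.

**Lemma 3.1.** *In (P) or (E), let the $\mathcal X_i$ be linearly independent. Initialize all parameters as independent centered Gaussians, with standard deviation $\beta^{1-D}$ in the core and $\beta$ elsewhere. Then the trajectory is admissible with probability tending to one as $\beta\to\infty$.*

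## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A.

### 4.1 Long-Time Dynamics of the Core Slices

For a tensor $\Lambda$, put $M^{(n)}=\bigodot_{n'\ne n}V^{(n')}$ and $Z^{(n)}=\Lambda_{(n)}M^{(n)}$. Then
$$\mathcal W_{(n)}=\sum_rv^n_r(M^{(n)}g^n_r)^\top,\qquad \langle\Lambda,\mathcal W\rangle=\sum_r(v_r^n)^\top Z^{(n)}g_r^n.\tag{2}$$
For $\lambda=0$ and $\Lambda=-\sum_i\ell_i'(q_i)\mathcal X_i$, this gives
$$\tfrac{d}{dt}\|g_r^n\|^2=\tfrac d{dt}\|A_j^{n,r}\|^2=2(v_r^n)^\top Z^{(n)}g_r^n.\tag{3}$$
Theorem 4.3 of Hariz et al. (2024) is equation (3) written on $\mathcal B$. To describe its solutions, we introduce a scale $\rho$ and a clock $\tau$:

| Regime | $\rho(t)$ | $\tau(t)$ | Curve $\Gamma_i$ of pairs $(q,p)$ |
|---|---|---|---|
| (P) | $t^{1/(aD+2)}$ | $\log\rho$ | $q>0,\ p=(aD+2)ca\,q^{-a-1}$ |
| (E) | $(\log t)^{1/D}$ | $\log\rho$ | $q\ge1,\ p\ge0,\ (q-1)p=0$ |
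| (WD) | $1$ | $\lambda t$ | $p=-\ell_i'(q)/\lambda$ |

**Lemma 4.1.** *Along every admissible trajectory, $\theta(t)/\rho(t)$ converges to a point $\bar u$, and there is $p\in\mathbb R^m$ with*
$$\bar u=\sum_ip_i\nabla q_i(\bar u),\qquad (q_i(\bar u),p_i)\in\Gamma_i\ \text{ for all } i.\tag{4}$$
*In (P) and (E), $\bar u\neq0$.*

Bars denote quantities evaluated at $\bar u$. We call $\bar{\mathcal W}=\mathcal W(\bar u)$ the *learned tensor* and write $R_n$ for its $n$-rank.

**Definition 4.2.** The slice $(n,r)$ *survives* if $\bar g_r^n\ne0$. In (E), a solution of (4) is *regular* if the gradients $\nabla q_i(\bar u)$ with $q_i(\bar u)=1$ are linearly independent and their multipliers $p_i$ are positive. In (P) and (WD), every solution is called regular.

Our main result is the following.

**Theorem 4.3.** *Fix any measurements and one of the three regimes. There is a Lebesgue-null set $\mathcal N$ of initializations such that the following holds for every admissible trajectory and every mode $n$ with $k_n\ge1$.*

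*i. A surviving slice satisfies $\|g_r^n(t)\|\sim\|\bar g_r^n\|\rho(t)$. For any other slice, $g_r^n(t)$ and the $A_j^{n,r}(t)$ converge to finite limits in (P) and (E), and are $O(e^{-\lambda t})$ in (WD).*

*ii. If $\theta(0)\notin\mathcal N$ and the limit is regular, then exactly $R_n$ slices of mode $n$ survive. For all $r\ne r'$,*
$$\langle\bar g_r^n,\bar g_{r'}^n\rangle=0,\qquad\langle\bar v_r^n,\bar v_{r'}^n\rangle=0,\qquad\|\bar v_r^n\|=\|\bar g_r^n\|^{k_n+1}.$$
*Deleting the other $d_n-R_n$ slices changes $\mathcal W(\theta(t))/\rho(t)^D$ by $O(e^{-(k_n+2)\tau(t)})$.*

*If $k_n\geq1$ in all modes, then $\mathcal N\cap\mathcal B$ is also null in $\mathcal B$. In (E), for almost every $(\mathcal X_1,\dots,\mathcal X_m)$, every limit is regular.*

In (P) and (WD), the theorem places no condition on the observed set, the observed values or the limit point. In (P) and (E), it says that exactly $R_n$ of the slice norms in (3) diverge, while the others converge.

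The null set cannot be removed. If all mode-$n$ slices and their column parameters are equal at time zero, they remain equal. A nonzero limit then has $d_n$ surviving slices and $R_n=1$. Such admissible trajectories exist in one-bit completion with all signs positive. In particular, the first-order condition (4) does not imply sparsity.

### 4.2 Implicit Bias Towards a Canonical Sparse Factorization

Define the representation cost
$$\mathcal R(\mathcal W)=\min\{\|\theta\|^2:\mathcal W(\theta)=\mathcal W\}.$$
Gradient flow solves this nonconvex problem globally for the tensor that it learns.

**Corollary 4.4.** *Let $k_n\ge1$ in all modes. Under the hypotheses of Theorem 4.3(ii), $\|\bar u\|^2=\mathcal R(\bar{\mathcal W})$. Moreover, $\bar{\mathcal W}$ determines $\bar{\mathcal G}$ and the $\bar V^{(n)}$, up to signed permutations of the slices and orthogonal transformations among slices of equal norm.*

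Thus two runs that learn the same tensor learn the same core and factors, up to these symmetries. Without depth, the sparsity disappears.

**Proposition 4.5.** *If $k_n=0$, then for almost every initialization whose trajectory is admissible and has $\bar u\ne0$, all $d_n$ slices of mode $n$ survive, whatever the value of $R_n$.*

### 4.3 Multilinear Rank and the Effect of Depth

We next bound the number of surviving slices.

**Proposition 4.6.** *Let $k_n\ge1$, and assume the hypotheses of Theorem 4.3(ii).*

*i. Let $e_n$ be the number of unordered pairs of surviving mode-$n$ slices with different norms $\|\bar g_r^n\|$. Then $R_n+e_n\le m$. If all modes have depth at least two, then for almost every choice of measurements,*
$$R_n(R_n+1)/2\le m.$$

*ii. In one-bit completion under (P) or (E), let $\mathcal Y$ hold the observed signs and be zero elsewhere. Then $R_n$ is at most the number of distinct nonzero rows of $\mathcal Y_{(n)}$, counted up to sign.*

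*iii. In (WD) with $\Phi=\|\mathcal W-\mathcal A\|^2$, we have $R_n\le\operatorname{rank}\mathcal A_{(n)}$. Equality holds if $\Phi+\frac\lambda2\|\theta\|^2$ ever falls below the square of the least nonzero singular value of $\mathcal A_{(n)}$.*

For example, with $m$ Gaussian measurements, fewer than $\sqrt{2m}$ slices survive in each mode, however large the dimensions are.

Finally, we identify what $\mathcal R$ measures at large depth. Let $w$ be a probability vector. The *upper support functional* of $\mathcal W\neq0$ (Strassen, 1991; Christandl et al., 2023) is
$$\zeta_w(\mathcal W)=\min_{\mathcal C}\ \max_{\mu}\ \exp\sum_nw_n\operatorname{Ent}(\mu_n).$$
Here $\mathcal C$ ranges over the tensors with $\mathcal W=\mathcal C\times\{B_n\}$ for invertible real $B_n$, and $\mu$ ranges over the probability distributions on the support of $\mathcal C$. The $\mu_n$ are the marginals of $\mu$, and $\operatorname{Ent}$ is the Shannon entropy in nats.

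**Proposition 4.7.** *Let the depths tend to infinity with the proportions $w_n=L_n/(D-1)$ fixed. Then, for every $\mathcal W\ne0$,*
$$\frac{\mathcal R(\mathcal W)}{D}\longrightarrow\zeta_w(\mathcal W)\le\prod_n(\operatorname{rank}\mathcal W_{(n)})^{w_n}.$$

On a diagonal tensor with $R$ nonzero entries, $\zeta_w=R$ (Strassen, 1991). On the tensor with support $\{112,121,211\}$ and equal weights, $\zeta_w\le3/2^{2/3}<2$, although the multilinear rank is $(2,2,2)$. The large-depth regularizer therefore distinguishes tensors of the same multilinear rank.

## 5 DISCUSSION

Hariz et al. (2024, Proposition 4.6) showed that a core with few large slices gives a tensor close to low multilinear rank. Theorem 4.3 proves that training produces the converse relation: it keeps no more slices than the rank requires.

Growth of the parameters, or weight decay, is necessary for such a statement. When $\lambda=0$ and $k_n\geq1$, the matrix $(A^{n,r}_{k_n})^\top A^{n,r}_{k_n}-\omega_r^n(\omega_r^n)^\top$ is conserved (Arora et al., 2018). On $\mathcal B$ it has trace zero. Unless it vanishes, it has an eigenvalue $-\gamma<0$, and then $\|g_r^n(t)\|^2=\|\omega^n_r(t)\|^2\ge\gamma$ for all $t$. Along a bounded trajectory, such a slice never becomes negligible.

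Several ingredients have precedents. For matrices, Fan et al. (2019) related global minimizers of column penalties to Schatten quasi-norms. Jacot (2023) showed that representation costs tend to notions of rank at large depth. Ji et al. (2020) studied power-tailed losses for linear predictors. Our saddle-avoidance step adapts the classical cone argument from stable manifold theory (compare Lee et al., 2016, and Davis and Drusvyatskiy, 2022). The count in Proposition 4.6(i) follows the idea of Pataki (1998), and the genericity argument is in the spirit of Drusvyatskiy et al. (2016). Corollary 4.4 uses convexity along matrix exponentials, as in Kempf and Ness (1979).

We do not claim that the learned tensor is globally optimal among tensors fitting the data. For completion with the logistic loss, regularity of the limit remains a hypothesis in Theorem 4.3(ii), since indicator measurements are not generic.

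## 6 CONCLUSION

In the regimes studied here, one extra layer per column makes gradient flow select an orthogonal Tucker factorization with the smallest possible core for the learned tensor. Further depth changes the regularizer, which approaches a support functional. It remains open whether the same slice count holds for the unregularized square loss as the initialization vanishes.

## A Proofs

### A.1 Proof of Lemma 3.1

Put $\tilde{\mathcal G}=\beta^{D-1}\mathcal G$ and $\tilde A=A/\beta$ for all column parameters $A$. This leaves $\mathcal W$ unchanged and makes the initialization standard Gaussian. In the time $\beta^{2D-2}t$, the velocities are $-\nabla_{\tilde{\mathcal G}}\Phi$ and $-\beta^{-2D}\nabla_{\tilde A}\Phi$. As $\beta\to\infty$, the flow converges on bounded intervals to the flow with frozen factors.

These factors are almost surely invertible, so the $q_i$ are independent linear forms in the core. The frozen flow therefore satisfies $\dot\Phi\le-c_0\sum_i\ell'(q_i)^2$ for some $c_0>0$. While $\Phi\ge\ell(0)$, some $\ell(q_i)$ lies in $[\ell(0)/m,\Phi(\theta(0))]$, so $|\ell'(q_i)|$ is bounded away from zero. Hence $\Phi<\ell(0)$ at a finite time. The same holds for all large $\beta$. ∎

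### A.2 Proof of Lemma 4.1

Let $u=\theta/\rho$, and let primes on curves denote $d/d\tau$. Homogeneity turns (1) into
$$u'=-u+\sum_i\pi_i(\tau,q_i(u))\nabla q_i(u).\tag{5}$$
In (WD), $\pi_i(\tau,z)=-\ell_i'(z)/\lambda$. Otherwise,
$$\pi_i(\tau,z)=-e^{(D-2)\tau}\,\frac{dt}{d\tau}\,\ell'(e^{D\tau}z).$$
We prove the lemma together with two further facts: $u'\to0$, and the $\pi_i$ are bounded along the trajectory.

**Regime (WD).** Equation (5) is the gradient flow of a coercive analytic function. All claims follow from Theorem 2.2.

**Regime (P).** Integrating the hypothesis shows that $\ell(z)$ and $-\ell'(z)$ equal $cz^{-a}$ and $caz^{-a-1}$, up to factors $1+O(z^{-b})$. Once $\Phi<\ell(0)$, the $q_i(\theta)$ stay above a positive constant. Hence
$$\nu:=-\langle\theta,\nabla\Phi\rangle=D\sum_i|\ell'(q_i)|q_i\asymp\Phi .$$
We also have
$$\tfrac d{dt}\|\theta\|^2=2\nu,\qquad-\dot\Phi\ge\nu^2/\|\theta\|^2.\tag{6}$$
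Thus $\|\theta\|^2=O(t)$ and $\frac d{dt}\Phi^{-1}\ge c_0/t$ for large $t$. It follows that $\Phi\to0$, and then $\nu=aD\Phi\,(1+O(\Phi^{b/a}))$.

By (6), $\frac d{dt}\log\|\theta\|\le-\dot\Phi/\nu$. Integration gives $\Phi=O(\|\theta\|^{-aD})$. Since $\ell(q_i)\le\Phi$ and $q_i=O(\|\theta\|^D)$, we obtain $q_i\asymp\|\theta\|^D$ and $\nu\asymp\|\theta\|^{-aD}$. Equation (6) now gives $\|\theta\|\asymp\rho$. So $u$ eventually stays in a compact subset of $\{\min_iq_i>0\}$.

On compact subsets of $(0,\infty)$, the function $\pi_i(\tau,\cdot)$ converges in $C^1$ to $(aD+2)ca\,z^{-a-1}$. The error is $O(y)$, where $y=e^{-bD\tau}$. Hence
$$u'=-\nabla F(u)+O(y),\qquad F(u)=\tfrac12\|u\|^2+(aD+2)c\sum_iq_i(u)^{-a}.$$
For a large constant $C$, we get $(F(u)+Cy^2)'\le-c_1(\|\nabla F(u)\|+y)^2$ with $c_1>0$. Theorem 2.2 applies to the curve $(u,y)$, so $u\to\bar u$. Then $u'\to-\nabla F(\bar u)$, and this limit must be zero. All claims follow.

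**Regime (E).** By Theorem 2.1, $\min_iq_i(\theta)\sim\log t$ and $u\to\bar u$ with $\min_iq_i(\bar u)=1$. With $\nu$ as above, the exponential tail gives $\nu\sim D\Phi\log t$. Alignment gives $\|\nabla\Phi\|\sim\nu/\|\theta\|$. Therefore
$$\tfrac d{dt}\Phi^{-1}\sim D^2(\log t)^{2-2/D}/\|\bar u\|^2 .$$
Integration yields $\Phi\sim\|\theta\|^2/(D^2t\log^2t)$, and so
$$\|\nabla\Phi\|/\|\theta\|\sim1/(Dt\log t)=d\tau/dt .$$
Using alignment again, $\theta'=\theta+o(\|\theta\|)$, that is, $u'\to0$.

Pairing (5) with $u$ shows that the nonnegative numbers $\pi_i$ are bounded. For $z>0$,
$$0<\pi_i\le De^{(2D-2)\tau}\exp\big((1-z)e^{D\tau}\big),\qquad \tfrac12e^{D\tau}\pi_i\le-\partial_z\pi_i\le e^{D\tau}\pi_i.\tag{7}$$
Thus $\pi_i\to0$ when $q_i(\bar u)>1$. Any limit point $p$ of the $\pi_i$ satisfies (4). ∎

### A.3 Proof of Theorem 4.3

We use four lemmas. Call $(u,\Lambda)$ *stationary* if $u=\nabla f(u)$, where $f=\langle\Lambda,\mathcal W(\cdot)\rangle$. A solution of (4) is stationary with $\Lambda=\sum_ip_i\mathcal X_i$. Call such a solution a *saddle* if some $\xi$ satisfies
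$$\langle\nabla q_i(u),\xi\rangle=0\ \text{ for all }i,\qquad\xi^\top(I-\nabla^2f(u))\xi<0.\tag{8}$$
When the mode is fixed we drop the index $n$. We write $s_r=\|g_r\|$ and, if $s_r>0$, $\sigma_r=s_r^{-k}$.

**Lemma A.1.** *At a stationary pair, $\|A_j^r\|=s_r$ and $\|v_r\|=s_r^L$. If $s_r>0$, then*
$$Z\hat g_r=\sigma_r\hat v_r,\qquad Z^\top\hat v_r=\sigma_r\hat g_r.\tag{9}$$
*Moreover,*
$$\Lambda_{(n)}\mathcal W_{(n)}^\top=\sum_{s_r>0}s_r^2\,\hat v_r\hat v_r^\top,\tag{10}$$
*and $\mathcal W_{(n)}$ and $V^{(n)}$ have the same column space.*

*Proof.* Drop $r$ as well. By (2), stationarity reads
$$g=Z^\top v,\qquad A_j=(A_1\cdots A_{j-1})^\top Zg\,(A_{j+1}\cdots A_L)^\top .$$
Hence $\|A_j\|^2=v^\top Zg=s^2$ and $A_j^\top A_j=A_{j+1}A_{j+1}^\top$.

Suppose $s>0$. Since $A_L$ is a vector, downward induction gives $A_j=s\,e_{j-1}e_j^\top$, with unit vectors $e_0,\dots,e_{L-1}$ and $e_L=1$. Thus $v=s^Le_0$, and the equations for $A_1$ and $g$ become (9).

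By (2), $\Lambda_{(n)}\mathcal W_{(n)}^\top=\sum_rZg_rv_r^\top$, which is (10). This matrix has the rank of $V^{(n)}$, so $\operatorname{rank}\mathcal W_{(n)}\ge\operatorname{rank}V^{(n)}$. The column space of $\mathcal W_{(n)}$ is contained in that of $V^{(n)}$, so they coincide. ∎

**Lemma A.2.** *Let $k_n\ge1$, and consider a solution of (4) that is not a saddle. Then the columns $v_r^n$ are mutually orthogonal, and so are the slices $g_r^n$.*

*Proof.* Move each surviving pair along $v_r(h)=v_r+ha_r$ and $g_r(h)=g_r+hb_r$. Realize this by the smooth parameter curve $A_j^r(h)=\|v_r(h)\|^{1/L}e_{j-1}e_j^\top$, where $e_0=\hat v_r(h)$ and the other $e_j$ are fixed. Let $\xi$ be its velocity at $h=0$. Along the curve,
$$\tfrac12\|u\|^2-f=\text{const}+\sum_r\Big(\tfrac12\|g_r\|^2+\tfrac L2\|v_r\|^{2/L}-v_r^\top Zg_r\Big).$$
The gradient of the left side vanishes at $h=0$. Differentiating twice therefore gives
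$$\xi^\top(I-\nabla^2f)\xi=\sum_r\Big(\|b_r\|^2+\sigma_r^2\|a_r\|^2-2a_r^\top Zb_r-\tfrac{2k}{L}\sigma_r^2\langle\hat v_r,a_r\rangle^2\Big).\tag{11}$$

Suppose that $\langle v_r,v_{r'}\rangle\ne0$ with $r\neq r'$. By (9), both columns are eigenvectors of $ZZ^\top$, so $\sigma_r=\sigma_{r'}$. Since $k\ge1$, it follows that $s_r=s_{r'}=:s$. Take
$$(a_r,b_r)=(v_{r'},g_{r'}),\qquad(a_{r'},b_{r'})=-(v_r,g_r),$$
and keep the other pairs fixed. The first variation of $\sum v_rg_r^\top$ vanishes, hence so does that of each $q_i$. In each of the two summands of (11), the first three terms add up to $s^2+s^2-2s^2=0$. The total is $-\frac{4k}Ls^2\langle\hat v_r,\hat v_{r'}\rangle^2<0$. Thus (8) holds, a contradiction.

Finally, for distinct surviving slices, $\langle g_r,g_{r'}\rangle=v_r^\top ZZ^\top v_{r'}=\sigma_{r'}^2\langle v_r,v_{r'}\rangle=0$. ∎

**Lemma A.3.** *The initializations of admissible trajectories whose limit is a regular saddle form a null set $\mathcal N$. If all $k_n\ge1$, then $\mathcal N\cap\mathcal B$ is null in $\mathcal B$.*

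*Proof.* **Localization.** Fix a regular saddle $(u_0,p)$ and a unit vector $\xi$ satisfying (8). Let $S=\{i:q_i(u_0)=1\}$ in (E), and $S=\emptyset$ otherwise. For $i\notin S$, the function $\pi_i(\tau,\cdot)$ has a $C^1$ limit $\pi_i^\infty$ near $q_i(u_0)$. In (E) this limit is zero, by (7). Set
$$H=I-\nabla^2f(u_0)-\sum_{i\notin S}(\pi_i^\infty)'(q_i(u_0))\,\nabla q_i(u_0)\nabla q_i(u_0)^\top .$$
Let $\Pi_0$ be the orthogonal projector onto the kernel of the Jacobian of $q_S=(q_i)_{i\in S}$ at $u_0$, and put $B=\Pi_0H\Pi_0$. Then $\xi^\top B\xi<0$. Choose $\beta>0$ such that $B+\beta I$ is invertible and $\xi^\top(B+\beta I)\xi<0$.

Let $\mathcal K$ be the closed set of values $u(\tau_0)$ of those solutions of (5) that satisfy
$$\|u(\tau)-u_0\|\le\eta,\qquad\|u'(\tau)\|\le\eta\qquad\text{for all }\tau\ge\tau_0 .$$
Below, $o(1)$ refers to $\eta\to0$ and $\tau_0\to\infty$, uniformly over these solutions and over $\tau\ge\tau_0$. Along them, (5) and the independence of the gradients give $\pi_i=p_i+o(1)$ for $i\in S$.

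**Comparison of two solutions.** Take two such solutions $u,\tilde u$. Put $\delta=\tilde u-u$ and $\Delta=q_S(\tilde u)-q_S(u)$, and let $\psi$ be the corresponding difference of the vectors $(\pi_i)_{i\in S}$. Each $\pi_i$ with $i\in S$ is monotone in $z$, and $p_i>0$. Hence (7) and the mean value theorem give
$$\langle\Delta,\psi\rangle\le-\kappa\|\Delta\|^2,$$
where $\kappa\to\infty$ as $\tau_0\to\infty$. If $S=\emptyset$, all terms involving $\Delta$ or $\psi$ are absent.

Let $J$ be the Jacobian of $q_S$ at $u(\tau)$, let $\Pi$ be the orthogonal projector onto $\ker J$, and put $x=\Pi\delta$. Subtracting the two equations (5) gives
$$\delta'=-H\delta+J^\top\psi+o(1)\|\delta\| .$$
Since $\Delta=J\delta+o(1)\|\delta\|$, we have $\|\delta\|\asymp\|x\|+\|\Delta\|$. Also $\Pi J^\top=0$, while $\Pi-\Pi_0$, $\Pi'$ and $J'$ are $O(\eta)$. Consequently,
$$x'=-Bx+O(\|\Delta\|)+o(1)\|\delta\|,\qquad\Delta'=JJ^\top\psi+O(\|\delta\|).$$
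Define
$$Q=-x^\top(B+\beta I)x-\Delta^\top(JJ^\top)^{-1}\Delta .$$
The preceding estimates yield
$$Q'-2\beta Q\ge2\|(B+\beta I)x\|^2+2\kappa\|\Delta\|^2-C\|\Delta\|\|\delta\|-o(1)\|\delta\|^2 ,$$
with $C$ independent of $\eta$ and $\tau_0$. The right side is nonnegative for small $\eta$ and large $\tau_0$. Since $Q$ is bounded, we conclude that $Q(\tau_0)\le0$.

On the other hand, $Q(\tau_0)>0$ if $\delta(\tau_0)$ is nonzero and lies within a fixed small angle of $\pm\xi$. So no chord of $\mathcal K$ has such a direction. Each line parallel to $\xi$ meets $\mathcal K$ at most once, and $\mathcal K$ is null by Fubini's theorem.

**Covering.** Countably many of the open balls with center $u_0$ and radius $\eta(u_0)$ cover all regular saddles. Since $u'\to0$, a trajectory converging to a regular saddle belongs to one of the corresponding sets $\mathcal K$ for a large integer $\tau_0$. The map $\theta(0)\mapsto u(\tau_0)$ is a $C^1$ diffeomorphism onto its image. Hence $\mathcal N$ is null.

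**Balanced initialization.** Assume that all $k_n\ge1$. The constraints $\chi=\|A_j^{n,r}\|^2-\|g_r^n\|^2$ have independent gradients on $\mathcal B$ and satisfy $\dot\chi=-2\lambda\chi$. Each subspace $\{g_r^n=0,\ A_j^{n,r}=0\text{ for all }j\}$ is invariant, so it cannot be reached in finite time. Thus the cone $\mathcal B$ is an invariant manifold, and it suffices to show that $\mathcal K\cap\mathcal B$ is null in $\mathcal B$.

We first adjust the choice of $\xi$, using two subspaces on which the differential of $\mathcal W$ at $u_0$ vanishes.

- The first is spanned by the coordinates of the slices that vanish at $u_0$ and of their column parameters. A monomial of $\mathcal W$ containing one such coordinate contains at least three. Hence $I-\nabla^2f(u_0)$ acts on this subspace as the identity.
- The second is spanned by the vectors $\nabla\chi(u_0)$. Write $\nabla\chi(u)=Cu$ with $C$ diagonal. The rescaling $e^{hC}$ preserves $\mathcal W$, so $\langle\nabla f(u),Cu\rangle=0$ for all $u$. Differentiating at $u_0$ gives $(I-\nabla^2f(u_0))Cu_0=2Cu_0$.

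Projecting $\xi$ orthogonally to both subspaces therefore preserves (8). We use the normalized projection as $\xi$ in the argument above.

At a point of $\mathcal K\cap\mathcal B$, this $\xi$ satisfies exactly the linearized constraints of the slices that vanish at $u_0$. It satisfies the other linearized constraints up to $O(\eta)$. Correcting it by $O(\eta)$ in the radial directions of the corresponding $A_j^{n,r}$ makes it tangent to $\mathcal B$.

If $\mathcal K\cap\mathcal B$ had positive measure in $\mathcal B$, it would have a density point. At that point, every tangent direction would be a limit of chord directions. This contradicts the restriction on chords. ∎

**Lemma A.4.** *For almost every $(\mathcal X_1,\dots,\mathcal X_m)$, the following hold.*

*(a) In (E), all solutions of (4) are regular.*

*(b) If all $k_n\ge1$, then at every solution of (4) with orthogonal columns and orthogonal slices in all modes, the nonzero slice norms within each mode are distinct.*

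*Proof.* Let $d=\prod_nd_n$. Let $\mathcal S$ be the semialgebraic set of pairs $(\mathcal W(u),\Lambda)$ with $(u,\Lambda)$ stationary and $u\ne0$. By semialgebraic selection, $u$ can be chosen as a smooth function on some submanifold of $\mathcal S$ of maximal dimension. There the form $\langle\Lambda,\mathrm d\mathcal W\rangle=\mathrm d(\frac12\|u\|^2)$ is exact. The submanifold is therefore isotropic for the standard symplectic form on $\mathbb R^{2d}$, and $\dim\mathcal S\le d$.

The set $\mathcal S$ is invariant under $(\mathcal W,\Lambda)\mapsto(h^D\mathcal W,h^{2-D}\Lambda)$ for $h>0$. This scaling multiplies $\langle\Lambda,\mathcal W\rangle=\|u\|^2/D>0$ by $h^2$.

Consider solutions of (4) with $(\mathcal W,\Lambda)$ in a scale-invariant semialgebraic subset of $\mathcal S$ of dimension $d'$, and with $(q,p)$ in a finite union of manifolds of dimension at most $m'$. The identity $\langle\Lambda,\mathcal W\rangle=\langle p,q\rangle$ fixes the scale, which leaves at most $d'-1+m'$ parameters. For each value of these parameters, the equations
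$$\langle\mathcal X_i,\mathcal W\rangle=q_i,\qquad\sum_ip_i\mathcal X_i=\Lambda$$
define an affine space of measurements of dimension $(d-1)(m-1)$. This space depends smoothly on the parameters, because $\mathcal W\ne0$ and $p\ne0$. The total dimension is at most $dm+(d'-d)+(m'-m)$. So the measurements admitting such a solution form a null set whenever $d'+m'<d+m$.

(a) Requiring $(q_i,p_i)=(1,0)$ for some $i$ gives $m'=m-1$. This case therefore occurs only for a null set of measurements.

For independence of the gradients, fix the $\mathcal X_i$. By Sard's theorem, for almost every $y\in(0,\infty)^m$ and every index set $S$, the vector $y_S$ is a regular value of $q_S$. The measurements $\mathcal X_i/y_i$ then satisfy the independence condition at every point. Fubini's theorem gives this condition for almost all measurements.

(b) Fix the multilinear rank, and let $\mathcal M$ be the manifold of tensors of that rank. Let $U^{(n)}$ have columns $\hat v_r^n$ for the surviving slices and zero columns otherwise. Put $\mathcal T=\mathcal G\times\{U^{(n)}\}$ and $K_n=V^{(n)}V^{(n)\top}$. Orthogonality and Lemma A.1 give
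$$\mathcal T_{(n)}\mathcal T_{(n)}^\top=K_n^{1/L_n},\qquad\mathcal W=\mathcal T\times\{K_n^{1/2}\}.\tag{12}$$
So $\mathcal T\in\mathcal M$, and $\mathcal T$ determines $\mathcal W$ and the $K_n$.

Equal slice norms mean that some $\mathcal T_{(n)}$ has a repeated nonzero singular value. A small mode-$n$ rescaling removes the repetition. Such $\mathcal T$ therefore form a semialgebraic set with empty interior in $\mathcal M$, whose dimension is less than $\dim\mathcal M$.

Stationarity in the core gives $\Lambda\times\{K_n\}=\mathcal W$, and (10) gives $\Lambda_{(n)}\mathcal W_{(n)}^\top=K_n^{1/L_n}$. For fixed $\mathcal T$, the difference of two such $\Lambda$ is thus orthogonal to $\bigotimes_n\operatorname{range}K_n$ and to every tensor $\mathcal W\times_nB$. These tensors span the tangent space of $\mathcal M$ at $\mathcal W$ (Koch and Lubich, 2010). So $\Lambda$ ranges over a set of dimension at most $d-\dim\mathcal M$. We obtain $d'<d$ with $m'=m$, which proves (b). ∎

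*Proof of Theorem 4.3.* (i) The claim for surviving slices follows from Lemma 4.1. For any other slice, let $x(\tau)$ collect the coordinates of $u$ that belong to $g_r^n$ and the $A_j^{n,r}$. Lemma A.1 gives $x\to0$. By (2), (5) and the boundedness of the $\pi_i$,
$$\|x'+x\|\le C\|x\|^{L_n},\qquad L_n\ge2 .$$
Hence $\|x\|=O(e^{-3\tau/4})$. Then $(e^\tau x)'=O(e^{-\tau/2})$, so $e^\tau x$ converges. In (P) and (E), $e^\tau x$ is the corresponding part of $\theta$. In (WD), that part is $x=O(e^{-\lambda t})$.

(ii) By Lemma A.3, the limit is not a saddle, so Lemma A.2 gives orthogonality. The number of surviving slices is then $\operatorname{rank}\bar V^{(n)}$, which equals $R_n$ by Lemma A.1. That lemma also gives the norm identity. By (2), each other slice contributes $O(\|x\|^{L_n+1})=O(e^{-(k_n+2)\tau})$ to $\mathcal W(u)$.

The last two assertions follow from Lemmas A.3 and A.4(a). ∎

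### A.4 Proof of Corollary 4.4

Define $\mathcal T$ and $K_n$ at $\bar u$ as in (12). Then
$$\|\bar u\|^2=\|\mathcal T\|^2+\sum_nL_n\operatorname{tr}K_n^{1/L_n}.$$
By Lemma A.1, $K_n$ is positive definite on the column space $E_n$ of $\bar{\mathcal W}_{(n)}$. Let $P_n$ be the orthogonal projector onto $E_n$.

Take any $\theta$ with $\mathcal W(\theta)=\bar{\mathcal W}$, with core $\mathcal G$ and factors $V^{(n)}$. Then $\bar{\mathcal W}=\mathcal G\times\{P_nV^{(n)}\}$, so $\tilde K_n=P_nV^{(n)}V^{(n)\top}P_n$ is positive definite on $E_n$. The arithmetic–geometric mean inequality, followed by Jensen's inequality, gives
$$\sum_{r,j}\|A_j^{n,r}\|^2\ge L_n\sum_r\|P_nv_r^n\|^{2/L_n}\ge L_n\operatorname{tr}\tilde K_n^{1/L_n}.\tag{13}$$

On $E_n$, write $\tilde K_n=K_n^{1/2}e^{H_n}K_n^{1/2}$ with $H_n$ symmetric. The least-norm formula for linear systems, the inequality $e^{-H}\succeq I-H$, and (12) give
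$$\|\mathcal G\|^2\ge\langle\bar{\mathcal W},\bar{\mathcal W}\times\{\tilde K_n^{-1}\}\rangle=\langle\mathcal T,\mathcal T\times\{e^{-H_n}\}\rangle\ge\|\mathcal T\|^2-\sum_n\operatorname{tr}(K_n^{1/L_n}H_n).$$
By Theorem 2.3,
$$L_n\operatorname{tr}\tilde K_n^{1/L_n}\ge L_n\operatorname{tr}(K_n^{1/L_n}e^{H_n/L_n})\ge L_n\operatorname{tr}K_n^{1/L_n}+\operatorname{tr}(K_n^{1/L_n}H_n).$$
The last inequality is strict unless $H_n=0$. Adding these bounds gives $\|\theta\|^2\ge\|\bar u\|^2$, and equality forces $\tilde K_n=K_n$ for all $n$.

Two limits as in Theorem 4.3(ii) with the same tensor are both minimizers, so they have the same $K_n$. Their nonzero columns form orthogonal eigenbases of $K_n$ on $E_n$, with squared norms equal to the eigenvalues. This determines the columns up to the stated symmetries. Since these columns are independent and the other slices vanish, the core is determined as well. ∎

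### A.5 Proof of Proposition 4.5

For an orthogonal matrix $O$, the map $(V^{(n)},\mathcal G)\mapsto(V^{(n)}O,\mathcal G\times_nO^\top)$ preserves $\mathcal W$. When $k_n=0$ it is an isometry of parameter space, so it commutes with the flow.

If $\bar u\ne0$, then $\bar{\mathcal G}\ne0$ by Lemma A.1. For Haar-almost every $O$, all rows of $O^\top\bar{\mathcal G}_{(n)}$ are then nonzero. Lebesgue measure is invariant under this action, so Fubini's theorem proves the claim. ∎

### A.6 Proof of Proposition 4.6

All quantities are evaluated at $\bar u$.

(i) In (11), take $a_r=\sum_jB_{jr}\hat v_j$ and $b_r=Z^\top a_r$, where $j$ and $r$ range over the surviving slices. By (9) and orthogonality, the right side of (11) becomes
$$\sum_{j,r}(\sigma_r^2-\sigma_j^2)B_{jr}^2-\frac{2k}{L}\sum_r\sigma_r^2B_{rr}^2 .$$
This form is negative definite on the matrices supported on $\{j=r\}\cup\{\sigma_j>\sigma_r\}$, a space of dimension $R_n+e_n$. If this dimension exceeded $m$, some nonzero $B$ in the space would annihilate the first variations of all the $q_i$. The limit would then be a saddle, a contradiction. For almost all measurements, Lemma A.4(b) gives $e_n=R_n(R_n-1)/2$.

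(ii) By (9), $v_r=s_r^{2k}Zg_r$. Thus (2) gives $\mathcal W_{(n)}=\Lambda_{(n)}K$, where
$$K=\sum_rs_r^{2k}(M^{(n)}g_r)(M^{(n)}g_r)^\top\succeq0 .$$
Suppose that row $j$ of $\mathcal Y_{(n)}$ equals $\epsilon$ times row $j'$, with $\epsilon=\pm1$. Let $x$ be row $j$ of $\Lambda_{(n)}$ minus $\epsilon$ times row $j'$. Then $xK$ is the same combination of rows of $\mathcal W_{(n)}$.

The number $xKx^\top$ is a sum of terms $(p_i-p_{i'})(q_i-q_{i'})$. Each is nonpositive, because all the $\Gamma_i$ are the same nonincreasing curve. Hence $xK=0$, and the two rows of $\mathcal W_{(n)}$ agree up to sign. A zero row of $\mathcal Y_{(n)}$ gives a zero row of $\Lambda_{(n)}$, and therefore of $\mathcal W_{(n)}$. The bound follows.

(iii) Here $\Lambda=\frac2\lambda(\mathcal A-\mathcal W)$, so (10) reads
$$\mathcal A_{(n)}\mathcal W_{(n)}^\top=\mathcal W_{(n)}\mathcal W_{(n)}^\top+\frac\lambda2\sum_{s_r>0}s_r^2\,\hat v_r\hat v_r^\top .$$
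The right side has rank $R_n$, so $R_n\le\operatorname{rank}\mathcal A_{(n)}$. The penalized objective is nonincreasing. Under the additional hypothesis, $\|\bar{\mathcal W}-\mathcal A\|$ is therefore smaller than the least nonzero singular value of $\mathcal A_{(n)}$. The Eckart–Young theorem gives the reverse inequality. ∎

### A.7 Proof of Proposition 4.7

For a nonempty set $S$ of multi-indices, define
$$z(S)=\min\Big\{\sum_nw_n\sum_rx_{n,r}\ :\ x\ge0,\ \prod_nx_{n,r_n}^{w_n}\ge1\text{ for all }(r_1,\dots,r_N)\in S\Big\}.$$
Restricting to positive $x$ does not change the infimum. Write $x_{n,r}=t_ny_{n,r}$ with positive probability vectors $y_n$, and optimize the $t_n$ by the weighted arithmetic–geometric mean inequality. This gives
$$\log z(S)=\inf_y\max_\mu\sum_nw_n\sum_r\mu_n(r)\log\frac1{y_{n,r}}=\max_\mu\sum_nw_n\operatorname{Ent}(\mu_n),$$
where $\mu$ ranges over the distributions on $S$. The second equality follows from the minimax theorem and Gibbs' inequality. Hence $\zeta_w(\mathcal W)=\min_{\mathcal C}z(\operatorname{supp}\mathcal C)$.

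**Upper bound.** Let $\mathcal W=\mathcal C\times\{B_n\}$ attain this minimum, and let $x$ be optimal for $\operatorname{supp}\mathcal C$. Take $v_r^n=x_{n,r}^{L_n/2}b_r^n$, where $b_r^n$ is column $r$ of $B_n$. Divide each nonzero entry of $\mathcal C$ by $\prod_nx_{n,r_n}^{L_n/2}\ge1$ to obtain the core. Rank-one layers realize each column at cost $L_n\|v_r^n\|^{2/L_n}$. Therefore
$$\mathcal R(\mathcal W)\le\|\mathcal C\|^2+\sum_nL_n\sum_rx_{n,r}\|b_r^n\|^{2/L_n},$$
and $\limsup\mathcal R(\mathcal W)/D\le\zeta_w(\mathcal W)$.

**Lower bound.** At each depth, take a minimum-norm factorization and singular value decompositions
$$V^{(n)}=U_n\operatorname{diag}\big(x_{n,r}^{L_n/2}\big)O_n^\top .$$
The argument for (13), without the projection, gives $\sum_nw_n\sum_rx_{n,r}\le\mathcal R(\mathcal W)/(D-1)$. In particular, $x$ is bounded. Since $\|\mathcal G\|^2\le\mathcal R(\mathcal W)$, the entries of $\mathcal C=\mathcal W\times\{U_n^\top\}$ satisfy
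$$\mathcal C_{r_1,\dots,r_N}^2\le\mathcal R(\mathcal W)\Big(\prod_nx_{n,r_n}^{w_n}\Big)^{D-1}.$$
Pass to a subsequence along which $\mathcal R(\mathcal W)/D$ tends to its lower limit and $x$ and the $U_n$ converge. Take $(D-1)$-th roots and use $\mathcal R(\mathcal W)=O(D)$. This shows that the limiting $x$ is feasible for the support of the limiting $\mathcal C$. Hence $\liminf\mathcal R(\mathcal W)/D\ge\zeta_w(\mathcal W)$.

Finally, choose bases adapted to the column spaces of the unfoldings. Each $\mu_n$ is then supported on at most $\operatorname{rank}\mathcal W_{(n)}$ points, which gives the stated bound on $\zeta_w(\mathcal W)$. ∎
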